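\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,times}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\est}{\hat\theta}
\newcommand{\outs}{\hat\Theta^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\ARC}{ARC}
\DeclareMathOperator{\BARC}{BARC}
\DeclareMathOperator{\CMI}{CMI}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\KL}{KL}

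\title{The Exact Power of Algorithm-dependent\\ Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional mutual information (CMI) cannot certify a rate better than
$n^{-1/4}$ for any learner in high-dimensional stochastic convex optimization
(SCO). It has been open whether algorithm-dependent Rademacher complexity
(ARC), which was proposed as an alternative, can do better. We show that
(i) every learnable problem with a bounded loss has an accurate learner whose
ARC is controlled by a Dudley-type integral, with sample complexity in the
place of metric entropy, so that every problem learnable at rate $n^{-1/2}$ has
an ARC certificate of order $n^{-2/7}$; (ii) the exponent $2/7$ is optimal, and
in SCO we determine the trade-off between accuracy and ARC up to constant
factors; and (iii) for SCO in dimension $d$, CMI certifies the better rate when
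$1\ll d\ll n^{6/7}$, and ARC does when $d\gg n^{6/7}$. We also show that the
remaining gap to the minimax rate is caused entirely by atypical selections
from the supersample.
\end{abstract}

\section{Introduction}

The excess risk of a learner is at most its optimization error plus its
generalization error. Every bound on the generalization error therefore gives a
certificate for the excess risk, and we can judge a complexity measure by the
best rate that it certifies when we are free to design the learner. The
standard test case is stochastic convex optimization (SCO). It is learnable at
rate $n^{-1/2}$ in every dimension, although uniform convergence over the
parameter set fails \citep{SSSS10,Feldman16}.

The \emph{conditional mutual information} (CMI) of \citet{SZ20} draws $n$ pairs
of data points and trains on one point from each pair. It measures how much the
output reveals about this selection, and gives the certificate
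\begin{equation}\label{eq:cmi}
  \text{excess risk}\;\le\;\text{optimization error}+\sqrt{2\CMI/n}.
\end{equation}
\citet{Haghifam23} showed that such bounds miss the minimax rate for gradient
descent in SCO. \citet{Attias24} then proved that, in high dimension,
\emph{every} learner with accuracy $\eps$ has CMI of order at least
$\eps^{-2}$. Thus \eqref{eq:cmi} stops at $n^{-1/4}$.\footnote{\citet{SNZ25}
handle the instances of \citet{Attias24} by measuring the information in a
projected and quantized surrogate. In this paper, CMI always refers to the
output of the learner itself.}

Partly in response to the first of these results, \citet{Sachs23} introduced
\emph{algorithm-dependent Rademacher complexity} (ARC). This is the Rademacher
complexity of the set of outputs produced by all $2^n$ selections, and it gives
\begin{equation}\label{eq:arc}
  \text{excess risk}\;\le\;\text{optimization error}+2\ARC.
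\end{equation}
They bounded ARC using fractal dimension, contractivity, compression and VC
dimension, and asked when it is preferable to CMI. \citet{Attias24} posed the
separation of the two measures in SCO as an open problem. For a general
learning problem, only the compression argument is available. If $m$ points
suffice for accuracy $\eps$, then training on a subsample of size $m$ certifies
$\eps+\sqrt{m/n}$, just as it does for CMI. To our knowledge, the best rate
certified by ARC in SCO was only known to lie between $n^{-1/2}$ and
$n^{-1/4}$.

Earlier work on algorithm-dependent uniform convergence does not settle this
question. The negative examples of \citet{NK19} concern particular learners.
The positive results of \citet{ALS22} require generalized linear losses, and
the bounds of \citet{CLY24} for near-optimal points use convexity and grow with
the dimension.

\paragraph{Contributions}
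We determine which rates ARC can certify.
\begin{itemize}[itemsep=0pt,topsep=5pt,leftmargin=*]
\item We prove a chaining inequality whose only structural assumption is
learnability (Lemma~\ref{lem:key} in Section~\ref{sec:chain}). It bounds the
Rademacher complexity of parameters that are nearly optimal under some
reweighting of the data.
\item Our main results follow in Section~\ref{sec:app}. Let $m$ denote the
number of points needed to learn to accuracy $\eps$.
\begin{itemize}[itemsep=0pt,topsep=0pt]
\item Every problem with a bounded loss, for which $m$ grows like a power of
$1/\eps$, has a learner with optimization error $\eps$ and
\begin{equation}\label{eq:law}
  \ARC\;\lesssim\;\Big(\eps+\frac mn\Big)^{1/4}\sqrt{\frac mn}
  +\sqrt{\frac{\log n}{n}}
\end{equation}
(Section~\ref{sec:upper}). For $m\asymp\eps^{-2}$ this certifies $n^{-2/7}$,
which is below the CMI barrier.
\item In SCO, no learner improves on the leading term of \eqref{eq:law} by more
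than a constant factor (Section~\ref{sec:lower}). In particular, the ARC of
every minimax optimal learner is of constant order.
\item We find the rates certified by ARC and by CMI in every dimension, with a
gap of $\sqrt{\log n}$ for ARC in low dimension (Section~\ref{sec:cmi}). Each
measure is polynomially better than the other in some range. This answers the
question of \citet{Attias24}, and that of \citet{Sachs23} for SCO.
\end{itemize}
\item As a complement, we show that ARC becomes tight, up to the averaged
minimax rate, once atypical selections are discounted
(Section~\ref{sec:balanced}).
\end{itemize}
Section~\ref{sec:conc} lists what remains open. The longer proofs are in the
appendix.

\section{Preliminaries}

\paragraph{Setting}
A learning problem consists of a parameter set $\Theta$, a sample space $\cZ$
and a loss $\ell:\Theta\times\cZ\to[0,1]$. We write
$\ell_\theta=\ell(\theta,\cdot)$. For a distribution $\cD$ and an i.i.d.\
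sample $S^n=(Z_1,\dots,Z_n)$ with $n\ge2$, the risk is
$R(\theta)=\E\ell_\theta(Z)$, its infimum is $R^*$, and the empirical risk is
$\hat R(\theta,S^n)=\frac1n\sum_i\ell_\theta(Z_i)$. We call $\theta$ an
\emph{$\eps$-minimizer on $S^n$} if
$\hat R(\theta,S^n)\le\inf_h\hat R(h,S^n)+\eps$. A learner returns
$\est=\cA(S^n,\xi)\in\Theta$, where $\xi$ is an independent random seed. Its
excess risk and optimization error are
\[
  \Exc=\E R(\est)-R^*,\qquad
  \Opt=\E\big[\hat R(\est,S^n)-\inf_h\hat R(h,S^n)\big].
\]
Losses, learners and infima over $\Theta$ are assumed to be measurable. The
letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive
universal constants.

\paragraph{Certificates}
Let $S_-^n$ and $S_+^n$ be independent samples, together called the
supersample. A \emph{selection} $\sigma\in\{-1,+1\}^n$ defines the sample
$S_\sigma^n=(Z_1^{\sigma_1},\dots,Z_n^{\sigma_n})$. Following \citet{Sachs23},
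we fix the seed and set
\[
  \outs=\big\{\cA(S_\sigma^n,\xi):\sigma\in\{-1,+1\}^n\big\}.
\]
With independent uniform signs $\tau_1,\dots,\tau_n$, let
\[
  X_\theta=\frac1n\sum_{i=1}^n\tau_i\ell_\theta(Z_i^+),\qquad
  \Rad(F,S_+^n)=\E_\tau\max_{\theta\in F}X_\theta,\qquad
  \ARC=\E\Rad(\outs,S_+^n).
\]
For uniform $\sigma$, let
$\CMI=I(\cA(S_\sigma^n,\xi);\sigma\mid S_-^n,S_+^n)$. Since
$\E\inf_h\hat R(h,S^n)\le R^*$, the generalization bounds of \citet{SZ20} and
\citet{Sachs23} give \eqref{eq:cmi} and \eqref{eq:arc}. The \emph{certified
rates} of a problem are
\[
  r_{\rm ARC}=\inf_{\cA}\sup_{\cD}\,(\Opt+2\ARC),\qquad
  r_{\rm CMI}=\inf_{\cA}\sup_{\cD}\,\big(\Opt+\sqrt{2\CMI/n}\big).
\]

\paragraph{Sample complexity}
A problem has sample complexity $m:(0,1]\to\{1,2,\dots\}$ if $m$ is
nonincreasing and, for each $u$, some learner $\cA_u$ uses $m(u)$ points and
has $\Exc\le u$ for every distribution. We define
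\[
  J(\alpha)=\int_{\alpha/4}^1u^{-3/4}\sqrt{m(u)}\,du,
  \qquad \alpha\in(0,1].
\]

\paragraph{Stochastic convex optimization}
In SCO in dimension $d$, the set $\Theta$ is the Euclidean unit ball of
$\mathbb R^d$, the data points are the convex $1$-Lipschitz functions
$z:\Theta\to[0,1]$, and $\ell(\theta,z)=z(\theta)$. Averaged projected SGD with
$T$ steps has expected error at most $\sqrt{v/T}$ if its stochastic
subgradients have second moment at most $v$ \citep[Chapter~14]{SB14}. We may
therefore take $m(u)=\lceil u^{-2}\rceil$. The minimax excess risk is of order
$n^{-1/2}$ for every $d\ge1$.

\section{Chaining via Sample Complexity}\label{sec:chain}

Fix a problem with sample complexity $m(\cdot)$ and a distribution $\cD$. Write
$\ip fg=\int fg\,d\cD$, and take all function norms with respect to $\cD$.

A selection acts like a reweighting of $\cD$, but its power is limited. It
cannot avoid an event that contains both points of a pair, so it can reduce a
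probability $p$ to $p^2$ and no further. The next definition records this
constraint.

\begin{definition}
Let $\cQ$ be the convex set of functions $q:\cZ\to[0,6]$ with
\[
  \int q\,d\cD=1\qquad\text{and}\qquad
  \int(u-q)_+\,d\cD\le u^2\quad\text{for all }u>0.
\]
For any bounded $q\ge0$, let
$\reg(\theta,q)=\sup_{h\in\Theta}\ip q{\ell_\theta-\ell_h}$. A parameter
$\theta$ is \emph{$\alpha$-supported} if $\reg(\theta,q)\le\alpha$ for some
$q\in\cQ$.
\end{definition}

Different parameters may be supported by different weights, and a supported
parameter can be far from optimal under $\cD$. Even so, learnability forces
sets of supported parameters to have small Rademacher complexity.

\begin{lemma}[Key technical lemma]\label{lem:key}
Let $\alpha\in(0,1]$, and let $F$ be a fixed nonempty set of $\alpha$-supported
parameters with $\log|F|\le M\le\alpha n$. Then
\[
  \E\Rad(F,S_+^n)\le C\,\frac{\alpha^{1/4}\sqrt M+J(\alpha)}{\sqrt n}.
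\]
\end{lemma}

The finite class bound alone would give $\sqrt{2M/n}$. To gain the factor
$\alpha^{1/4}$, we take the parameter that correlates best with the signs and
perturb its weight so that this correlation is rewarded. We then run a learner
on a small sample from the perturbed weight. The new output must retain most of
the correlation, yet it carries less information about the signs. Repeating
this with ever smaller samples produces the integral $J$.

Telescoping along successively coarser random descriptions is the idea of
information-theoretic chaining \citep{AAV18,ZTL22}. Here the chain is generated
by learners, and its increments are controlled by their accuracy, with no
metric on $\Theta$. The lemma also plays a role similar to the Bregman
divergence argument of \citet{CLY24}, which controls the fluctuations of
near-optimal points when the loss is convex.

The second lemma connects supported parameters to selections. Both lemmas are
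proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:pairs}
Fix a parameter $\theta$ that is not $\alpha$-supported, and let $\beta\ge0$.
Draw $N$ independent pairs $(Z_j^-,Z_j^+)\sim\cD\otimes\cD$. The probability
that some selection $\sigma$ satisfies
\[
  \sum_{j=1}^N(\ell_\theta-\ell_h)(Z_j^{\sigma_j})\le\beta
  \qquad\text{for all }h\in\Theta
\]
is at most $\exp(-(N\alpha-\beta)/2)$.
\end{lemma}

\subsection{Consequences}

\paragraph{Approximate minimizers over all selections}
We will use the two lemmas in the following combined form.

\begin{proposition}\label{prop:main}
Let $I\subset\{1,\dots,n\}$ be a fixed set with $|I|\le M$. Let $F$ be a set of
at most $e^M$ parameters that is determined by the pairs with indices in $I$.
Suppose that $8(\eps+(M+\log n)/n)\le\alpha\le1$. Then, with probability at
least $1-2/n^2$, every $\theta\in F$ that is an $\eps$-minimizer on some
$S_\sigma^n$ satisfies
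\[
  X_\theta\le C\,\frac{\alpha^{1/4}\sqrt M+J(\alpha)+\sqrt{\log n}}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Condition on the pairs in $I$. There remain $N\ge n/2$ independent pairs. On
these, an $\eps$-minimizer satisfies the inequality in Lemma~\ref{lem:pairs}
with $\beta=\eps n+M$. Since $N\alpha-\beta\ge2M+4\log n$, a union bound shows
that, with probability at least $1-n^{-2}$, all such minimizers in $F$ belong
to the set $F'$ of $\alpha$-supported elements of $F$. If $F'$ is empty, we are
done. Otherwise let
\[
  Y=\max_{\theta\in F'}\frac1n\sum_{j\notin I}\tau_j\ell_\theta(Z_j^+).
\]
As $M\le\alpha N$, Lemma~\ref{lem:key} gives
$\E Y\le C(\alpha^{1/4}\sqrt M+J(\alpha))/\sqrt n$. By McDiarmid's inequality,
$Y\le\E Y+2\sqrt{\log(n)/n}$ with probability at least $1-n^{-2}$. The indices
in $I$ contribute at most $M/n\le\alpha^{1/4}\sqrt{M/n}$ to $X_\theta$.
\end{proof}

\paragraph{Metric entropy}
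Lemma~\ref{lem:key} also has a geometric reading. Let $F$ be a finite set of
$\alpha$-supported parameters whose losses are $s$-separated in $L_2(\cD)$. As
$n\to\infty$, the quantity $\sqrt n\,\E\Rad(F,S_+^n)$ converges to the Gaussian
width of these losses. By Sudakov's inequality, this width is at least
$cs\sqrt{\log|F|}$ \citep[Section~7.4]{Vershynin18}. Hence
\[
  \log|F|\lesssim J(\alpha)^2/s^2\qquad\text{whenever }s\ge C\alpha^{1/4}.
\]
So the supported parameters have finite entropy at these scales, even when the
whole loss class does not.

\section{Applications: the rates certified by ARC}\label{sec:app}

We first prove the general upper bound, and then show that SCO attains it. The
last two subsections compare the result with CMI and with the minimax rate.

\subsection{An upper bound for every learnable problem}\label{sec:upper}

Given $\eps$, let $\mathcal B_\eps$ be the following learner. It runs
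$\cA_\eps$ independently $2n$ times, each time on $m(\eps)$ points drawn with
replacement from its sample. It returns the candidate with the smallest
empirical risk. In SCO, this is the best of $2n$ short runs of SGD.

\begin{theorem}\label{thm:upper}
Consider any problem with sample complexity $m(\cdot)$. Let
$n^{-1/2}\le\eps\le1$ and $\alpha=\min\{1,\eps+m(\eps)/n\}$. For every
distribution, $\mathcal B_\eps$ has $\Opt\le\eps$ and
\[
  \ARC\le C\left(\alpha^{1/4}\sqrt{\frac{m(\eps)}n}
  +\int_{\alpha/4}^1\sqrt{\frac{m(u)}n}\,\frac{du}{u^{3/4}}
  +\sqrt{\frac{\log n}n}\right).
\]
\end{theorem}

\begin{proof}
Write $M=m(\eps)$. Apply the guarantee of $\cA_\eps$ to the empirical
distribution of a fixed sample. It shows that each candidate has expected
empirical suboptimality at most $\eps$, so $\Opt\le\eps$. By Markov's
inequality, each candidate is a $2\eps$-minimizer with probability at least
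$1/2$. Hence, except with probability $2^n\cdot2^{-2n}$, the output on
$S_\sigma^n$ is a $2\eps$-minimizer on $S_\sigma^n$ for all $\sigma$
simultaneously.

Now fix the seed. Run $r$ reads a fixed set $I_r$ of at most $M$ indices. As
$\sigma$ varies, it produces a set $F_r$ of at most $2^M$ candidates, which is
determined by the pairs in $I_r$. Also $\outs\subset\bigcup_rF_r$.

If $24\alpha>1$, the claim follows from Massart's lemma and
$|\outs|\le2n\cdot2^M$. Otherwise, since $\log(n)/n\le\eps$, we may apply
Proposition~\ref{prop:main} to each $F_r$ with $2\eps$ and $24\alpha$ in place
of $\eps$ and $\alpha$. Note that $J(24\alpha)\le J(\alpha)$. The claimed bound
therefore holds for $\max_{\theta\in\outs}X_\theta$ outside an event of
probability at most $4/n+2^{-n}$. On that event we use $X_\theta\le1$.
\end{proof}

\begin{corollary}\label{cor:poly}
Suppose that $m(u)\le Vu^{-\rho}$, where $\rho\ge1$ and $1\le V\le n$. Then
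\eqref{eq:law} holds for $\mathcal B_\eps$ with $m=V\eps^{-\rho}$, and
\[
  r_{\rm ARC}\le C_\rho\,(V/n)^{2/(2\rho+3)}.
\]
In both statements, the constant depends only on $\rho$.
\end{corollary}

\begin{proof}
Since $\alpha\ge\eps$, we have
$J(\alpha)\le C_\rho\sqrt V\alpha^{1/4-\rho/2}
\le C_\rho\,\alpha^{1/4}\sqrt{V\eps^{-\rho}}$. This gives \eqref{eq:law}. For
$\eps=(V/n)^{2/(2\rho+3)}\ge n^{-2/5}$ we have $m/n=\eps^{3/2}$, so both terms
of \eqref{eq:law} are $O(\eps)$.
\end{proof}

Thus an ARC certificate of accuracy $\eps$ costs at most a factor of order
$\eps^{-3/2}$ over the sample size $V\eps^{-\rho}$ that suffices for learning.
Plain subsampling costs a factor $\eps^{-2}$.

\subsection{A matching lower bound for convex losses}\label{sec:lower}

Let
\[
  \Psi(\eps,n)=\Big(\eps+\frac1{n\eps^2}\Big)^{1/4}\frac1{\eps\sqrt n}
\]
be the leading term of \eqref{eq:law} for $m=\eps^{-2}$. We also consider the
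larger class $\bar\Theta^n$ of outputs on \emph{all} subsamples of size $n$ of
the supersample. This class arises from the hypothesis set bounds of
\citet{Foster19}. \citet{Sachs23} noted that it was unclear how much is gained
by replacing it with $\outs$.

\begin{theorem}\label{thm:lower}
There is a universal $\eps_0>0$ with the following property. Let
$n^{-1/2}\le\eps\le\eps_0$ and $d\ge\eps^{-2}$. Every learner for SCO in
dimension $d$ with $\sup_\cD\Opt\le\eps$, or with $\sup_\cD\Exc\le\eps$,
satisfies
\[
  \sup_\cD\ARC\ge c\,\Psi(\eps,n)
  \qquad\text{and}\qquad
  \sup_\cD\E\Rad(\bar\Theta^n,S_+^n)\ge\frac c{\eps\sqrt n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It adds a linear loss to the maximum
of linear functions used by \citet{Feldman16}. Selections can bias the linear
part toward any of $\exp(c/\eps^2)$ codewords, and an accurate learner has to
follow. Each codeword also incurs a penalty with probability $p$. A selection
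reduces this probability to $p^2$, so for $p=\sqrt\eps$ the penalty does not
deter the learner. The penalties then contribute $\sqrt{p/(n\eps^2)}$ to the
Rademacher complexity.

The theorem has three immediate consequences.
\begin{itemize}[leftmargin=*]
\item \textbf{Exact trade-off:} for
$n^{-1/2}\le\eps\le\min\{\eps_0,1/\log n\}$ and $d\ge\eps^{-2}$, the smallest
worst-case ARC of a learner with optimization error $\eps$ is of order
$\Psi(\eps,n)$. The upper bound is Corollary~\ref{cor:poly}.
\item \textbf{Minimax learners:} for fixed $K\ge1$, large $n$ and $d\ge n$, a
learner with worst-case excess risk $K/\sqrt n$ has worst-case ARC at least
$cK^{-3/2}$.
\item \textbf{Pairing matters:} the class $\bar\Theta^n$ certifies at best
$n^{-1/4}$ in high dimension. Replacing it by $\outs$ therefore improves the
exponent of the rate.
\end{itemize}

\subsection{Comparison with conditional mutual information}\label{sec:cmi}

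\begin{theorem}\label{thm:rates}
For SCO in any dimension $d\ge1$,
\begin{gather}
  \min\Big\{\frac{d^{3/8}}{\sqrt n},\,n^{-2/7}\Big\}
  \;\lesssim\;r_{\rm ARC}\;\lesssim\;
  \min\Big\{d^{3/8}\sqrt{\frac{\log n}n},\,n^{-2/7}\Big\},\label{eq:rarc}\\
  r_{\rm CMI}\;\asymp\;
  \min\Big\{\frac{d^{1/4}}{\sqrt n},\,n^{-1/4}\Big\}.\label{eq:rcmi}
\end{gather}
\end{theorem}

For $d=n^\gamma$, CMI is therefore polynomially better if $0<\gamma<6/7$, and
ARC is polynomially better if $\gamma>6/7$. The new part of the theorem is
\eqref{eq:rarc}. For large $d$, \eqref{eq:rcmi} is an in-expectation version of
the result of \citet{Attias24}. Appendix~\ref{app:cmi} derives it for all $d$
by known methods, so that both measures are compared under the same definitions.

\begin{proof}[Proof of \eqref{eq:rarc}]
For the lower bound, take $\eps=\max\{d^{-1/2},n^{-2/7}\}$. The left side of
\eqref{eq:rarc} equals $\eps^{-3/4}/\sqrt n$, which is at most $\eps$. If
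$\eps\le\eps_0$, then by Theorem~\ref{thm:lower} every learner has
$\sup_\cD\Opt>\eps$ or $\sup_\cD\ARC\ge c\,\eps^{-3/4}/\sqrt n$. If
$\eps>\eps_0$, the claim follows from \eqref{eq:arc} and the minimax lower
bound $c/\sqrt n$.

The upper bound $n^{-2/7}$ is Corollary~\ref{cor:poly}. For the other bound,
let $M=d\log(3\sqrt n)$. We may assume that $M\le n^{2/3}$, since otherwise
$n^{-2/7}\lesssim d^{3/8}\sqrt{\log(n)/n}$. Minimize the empirical risk over a
fixed $n^{-1/2}$-net $F$ of the ball with $|F|\le e^M$. The output is always an
$n^{-1/2}$-minimizer. If $M<24^2$, Massart's lemma gives
$\ARC\lesssim n^{-1/2}$. Otherwise apply Proposition~\ref{prop:main} with
$I=\emptyset$, $\eps=n^{-1/2}$ and $\alpha=24/\sqrt M$. Since
$J(\alpha)\lesssim\alpha^{-3/4}$, this gives
$\ARC\lesssim(M^{3/8}+\sqrt{\log n})/\sqrt n$.
\end{proof}

\subsection{Discounting atypical selections}\label{sec:balanced}

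In the definition of ARC, the selection $\sigma$ may be any function of the
signs $\tau$. The lower bound exploits this by using selections that would
almost never occur at random. We can exclude them by asking that $\sigma$ still
be uniformly distributed. Define the \emph{balanced} ARC as
\[
  \BARC=\E\,\max_{\pi}\;\E_{(\sigma,\tau)\sim\pi}\,X_{\cA(S_\sigma^n,\xi)}
  \;\le\;\ARC,
\]
where $\pi$ ranges over the couplings of two uniform vectors in $\{-1,+1\}^n$.
Maximizing over couplings in this way goes back to the work of
\citet{Fernique76} on Gaussian processes.

\begin{theorem}\label{thm:balanced}
Let $1=e_0\ge e_1\ge\cdots$ be such that, for each $k$, some learner with $k$
points has $\Exc\le e_k$ for all distributions. Put
$\bar e_n=\frac1n\sum_{k<n}e_k$. For every learner and every distribution,
\[
  \Exc\;\le\;\Opt+2\BARC\;\le\;\Exc+2\Opt+24\,\bar e_n.
\]
Moreover, some learner has $\Opt+2\BARC\le34\,\bar e_n$ for every distribution.
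\end{theorem}

If $e_k$ decays like $k^{-\gamma}$ with $\gamma<1$, then $\bar e_n$ has the
same order as $e_n$. In particular, the balanced ARC certifies $n^{-1/2}$ in
SCO. The proof, in Appendix~\ref{app:balanced}, iterates the resampling
argument in the converse lemma of \citet{SSSS10}.

\section{Conclusion and Future Work}\label{sec:conc}

Learnability alone implies uniform convergence over the outputs of a suitable
learner, at a rate that CMI cannot certify in general. For problems learnable
at rate $n^{-1/2}$, the best guarantee of this kind is $n^{-2/7}$, and convex
losses are already the worst case.

Several questions remain. We do not know whether the factor $\sqrt{\log n}$ in
\eqref{eq:rarc} is needed. Our learner takes the best of many runs so that it
is accurate on every selection, and we do not know whether a single run of SGD
has the same ARC. Finally, Theorem~\ref{thm:balanced} shows that the balanced
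ARC is tight, but gives no way to bound it from the dynamics of a given
optimizer. The covering arguments of \citet{Sachs23}, restricted to typical
selections, are a natural starting point.

\appendix

\section{Proofs from Section~\ref{sec:chain}}\label{app:chain}

Let $W=((Z_i^+,\tau_i))_{i\le n}$. We first describe how much of the Rademacher
process can be predicted from limited information about $W$.

\begin{lemma}\label{lem:info}
Let $U$ be a random variable with $I(W;U)\le H<\infty$, and let $\lambda\ge1$.
There are functions $x,y$ on $\cZ$, determined by $U$, such that $|y|\le1$,
\[
  \E[X_\theta\mid U]=\ip x{\ell_\theta}\quad\text{for all }\theta,
  \qquad\text{and}\qquad
  \E\|x-y/\lambda\|_1\le8\lambda H/n.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $(Z_1^+,\tau_1)$. Let $\mu_U$ be the average over $i$
of the conditional laws of $(Z_i^+,\tau_i)$ given $U$. By convexity of relative
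entropy and independence of the coordinates of $W$,
\[
  \E\KL(\mu_U\|\mu)\le\frac1n\sum_iI\big((Z_i^+,\tau_i);U\big)\le\frac Hn.
\]
Let $a_\pm(z)$ be the density of $\mu_U$ with respect to $\mu$ at $(z,\pm1)$.
Then $x=(a_+-a_-)/2$ satisfies the identity in the lemma. With
$\varphi(a)=a\log a-a+1$, we have
\[
  \KL(\mu_U\|\mu)=\frac12\int\big(\varphi(a_+)+\varphi(a_-)\big)\,d\cD.
\]
Now $\varphi(a)\ge\frac14\min\{(a-1)^2,|a-1|\}$. This follows from
$\varphi''\ge1/2$ for $a\le2$, and from convexity for $a>2$. Since
$|x|\le\max_\pm|a_\pm-1|$, we obtain $\E\int\min\{x^2,|x|\}\,d\cD\le8H/n$.

Finally, let $y$ be $\lambda x$ clipped to $[-1,1]$. Because $\lambda\ge1$,
\[
  |x-y/\lambda|\le|x|\,\mathbf 1\{|x|>1/\lambda\}\le\lambda\min\{x^2,|x|\}.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The case $M=0$ is trivial, and Massart's lemma covers $\alpha>1/64$. Otherwise
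put $t_k=2^{-k}$ and $m_k=m(t_k^2)$, and let $K\ge3$ be the largest integer
with $t_K^2\ge\alpha$. Set $H_{K+1}=M$, and $H_k=\min\{M,3m_k\}$ for $k\le K$.

\emph{The chain.} For $k=K+1,K,\dots,3$ we construct a random variable $U_k$.
It determines a parameter $\theta_k$ and functions $q_k\ge0$ and
$\bar q_k\in\cQ$, such that
\begin{equation}\label{eq:inv}
  I(W;U_k)\le H_k,\qquad
  \|q_k-\bar q_k\|_\infty\le4t_k,\qquad
  \E\reg(\theta_k,q_k)\le4t_k^2.
\end{equation}
To start, let $U_{K+1}=\theta_{K+1}$ maximize $X_\theta$ over $F$, and let
$q_{K+1}=\bar q_{K+1}$ be a weight that supports it. Then \eqref{eq:inv} holds,
because $\log|F|\le M$ and $\alpha\le t_K^2=4t_{K+1}^2$.

Suppose that $U_{k+1}$ has been constructed, where $3\le k\le K$. Let
$\lambda=\sqrt{t_kn/H_{k+1}}$. This is at least $1$, since
$H_{k+1}\le\alpha n\le t_kn$. Take $x,y$ from Lemma~\ref{lem:info} for
$U_{k+1}$, and define
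\[
  \tilde q=\max\{q_{k+1},t_k\},\qquad q'=\tilde q-t_ky.
\]
Then $q'\ge0$ and $\|q'-q_{k+1}\|_\infty\le2t_k$, so
\[
  \|q'-\bar q_{k+1}\|_\infty\le2t_k+4t_{k+1}=4t_k\le1/2.
\]
Hence $s=\int q'\,d\cD$ lies in $[1/2,3/2]$, and $q'/s$ is a probability
density bounded by $13$.

Let $U_k$ consist of $m_k$ i.i.d.\ points with density $q'/s$ and a fresh seed,
drawn independently of $W$ given $U_{k+1}$. Let $\theta_k$ be the output of
$\cA_{t_k^2}$ on $U_k$. The guarantee of this learner gives
\begin{equation}\label{eq:learn}
  \E\reg(\theta_k,q')\le\tfrac32t_k^2.
\end{equation}
Set $q_k=\E[q'\mid U_k]$ and $\bar q_k=\E[\bar q_{k+1}\mid U_k]$. By Jensen's
inequality, $\bar q_k\in\cQ$ and $\|q_k-\bar q_k\|_\infty\le4t_k$. The function
$\reg(\theta_k,\cdot)$ is convex and is determined by $U_k$, so
\eqref{eq:learn} gives the last condition in \eqref{eq:inv}.

For the first condition we use data processing twice. It gives
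$I(W;U_k)\le I(W;U_{k+1})\le M$, and also
\[
  I(W;U_k)\le I(U_{k+1};U_k)\le m_k\log13\le3m_k.
\]
Here we used that, given $U_{k+1}$, the new points have joint density at most
$13^{m_k}$ with respect to $\cD^{\otimes m_k}$.

\emph{One increment.} Let $\Delta=\ell_{\theta_{k+1}}-\ell_{\theta_k}$, so that
$|\Delta|\le1$. Since $q_{k+1}\ge\bar q_{k+1}-2t_k$ and $\bar q_{k+1}\in\cQ$,
\[
  \|\tilde q-q_{k+1}\|_1=\int(t_k-q_{k+1})_+\,d\cD
  \le\int(3t_k-\bar q_{k+1})_+\,d\cD\le9t_k^2.
\]
It follows that
\begin{align*}
  t_k\ip y\Delta
  &=\ip{\tilde q-q_{k+1}}\Delta+\ip{q_{k+1}}\Delta-\ip{q'}\Delta\\
  &\le9t_k^2+\reg(\theta_{k+1},q_{k+1})+\reg(\theta_k,q').
\end{align*}
By \eqref{eq:inv} and \eqref{eq:learn}, we get $\E\ip y\Delta\le12t_k$. Given
$U_{k+1}$, the pair $(\theta_{k+1},\theta_k)$ is independent of $W$. Therefore
Lemma~\ref{lem:info} yields
\begin{equation}\label{eq:step}
  \E[X_{\theta_{k+1}}-X_{\theta_k}]=\E\ip x\Delta
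  \le\frac{12t_k}\lambda+\frac{8\lambda H_{k+1}}n
  =20\sqrt{\frac{t_kH_{k+1}}n}.
\end{equation}

\emph{Summation.} At the last level, apply Lemma~\ref{lem:info} to $U_3$ with
$\lambda=\sqrt{n/H_3}\ge1$. This gives
$\E X_{\theta_3}\le1/\lambda+8\lambda H_3/n=9\sqrt{H_3/n}$. Adding
\eqref{eq:step} for $k=3,\dots,K$, we find
\[
  \E\Rad(F,S_+^n)=\E X_{\theta_{K+1}}
  \lesssim\sqrt{\frac{t_KM}n}+\sum_{k=3}^K\sqrt{\frac{t_km_k}n}.
\]
We have $t_K\le2\sqrt\alpha$. Since $m$ is nonincreasing, we also have
\[
  \sqrt{t_km_k}\le\int_{t_k^2/4}^{t_k^2}u^{-3/4}\sqrt{m(u)}\,du.
\]
These intervals have disjoint interiors and lie in $[\alpha/4,1]$, which
completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
The set $\cQ$ is convex, closed and bounded in $L_2(\cD)$, so it is weakly
compact. Since $\theta$ is not $\alpha$-supported, the weakly open sets
$\{q:\ip q{\ell_\theta-\ell_h}>\alpha\}$, $h\in\Theta$, cover $\cQ$. Take a
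finite subcover, indexed by $h_1,\dots,h_r$. By the minimax theorem, some
convex combination $g$ of the functions $\ell_\theta-\ell_{h_i}$ satisfies
\begin{equation}\label{eq:sep}
  \ip qg\ge\alpha\qquad\text{for all }q\in\cQ.
\end{equation}

For a pair $(Z^-,Z^+)\sim\cD\otimes\cD$, let $Z^*$ be the point with the
smaller value of $g$, with ties resolved in favor of $Z^+$. Put
$\psi=g(Z^*)\in[-1,1]$. Tilt the law of the pair by
\[
  w=\frac{e^{-\psi/2}}{\E e^{-\psi/2}}\in[1/e,e],
\]
and let $Q$ be the law of $Z^*$ after tilting. The point $Z^*$ lies in a set
$E$ if both points do, and only if at least one does. Hence
\[
  \cD(E)^2/e\le Q(E)\le2e\,\cD(E).
\]
So $Q$ has a density $q\le6$. Taking $E=\{q<u\}$ gives
\[
  \int(u-q)_+\,d\cD=u\,\cD(E)-Q(E)\le u\,\cD(E)-\cD(E)^2/e\le eu^2/4\le u^2.
\]
Thus $q\in\cQ$, and \eqref{eq:sep} shows that $\E[w\psi]=\ip qg\ge\alpha$. By
Jensen's inequality under the tilted law,
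\[
  1/\E e^{-\psi/2}=\E[we^{\psi/2}]\ge e^{\alpha/2}.
\]
The event in the lemma implies that $\sum_jg(Z_j^{\sigma_j})\le\beta$, and
hence that $\sum_j\psi_j\le\beta$, where $\psi_j$ is the value of $\psi$ on
pair $j$. By Markov's inequality, this has probability at most
$e^{\beta/2}(\E e^{-\psi/2})^N\le e^{(\beta-N\alpha)/2}$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work in the first $k=\lfloor(4000\eps)^{-2}\rfloor\le d$ coordinates. Put
\[
  \delta=\frac k{128n},\qquad p=\sqrt{\max\{\eps,\delta\}},\qquad
  a=\sqrt{\delta/p},\qquad \kappa=\mathbf 1\{\delta>\eps\}.
\]
For small $\eps_0$ we have $k\ge4096$, $p\le1/4$, $a\le1$ and
$\delta\asymp1/(n\eps^2)$.

\emph{The distribution.} Let $\cC$ be a maximal subset of $\{\pm k^{-1/2}\}^k$
in which distinct elements have inner product at most $1/4$. By Hoeffding's
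inequality, a given vertex has inner product above $1/4$ with at most a
fraction $e^{-k/32}$ of the cube. Maximality therefore gives
$|\cC|\ge e^{k/32}$.

A data point is indexed by a pair $(x,b)$. The vector $x$ is uniform on the
$2k$ signed coordinate vectors. The bits $b(u)$, $u\in\cC$, are
Bernoulli$(p)$, independent of each other and of $x$. The loss is
\[
  \ell(\theta,(x,b))=\frac{1-\ip x\theta+g_b(\theta)}4,\qquad
  g_b(\theta)=\max_{u\in\cC}\,b(u)\big(\ip u\theta-\tfrac12\big)_+,
\]
where inner products are now Euclidean. This loss is convex and $1$-Lipschitz,
with values in $[0,1]$. Call the resulting distribution $\cD$.

Say that $\theta\in\Theta$ is \emph{close} to $v\in\cC$ if
$\ip\theta v\ge31/32$. In that case $\|\theta-v\|\le1/4$, so $\ip u\theta\le1/2$
for every other codeword $u$. Consequently,
\begin{equation}\label{eq:close}
  g_b(\theta)=b(v)\big(\ip v\theta-\tfrac12\big)\quad\text{for all }b,
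  \qquad\text{and}\qquad \ip v\theta-\tfrac12\ge\tfrac{15}{32}.
\end{equation}

\emph{Accurate learners follow a bias.} Let $\cD'$ be any distribution of
$(x,b)$ such that
\begin{equation}\label{eq:bias}
  \E x=\mu v\quad\text{with }\mu\ge\frac1{4\sqrt k},
  \qquad \Pr(b(v)=1)\le\eps.
\end{equation}
We claim that, on a sample from $\cD'$, the learner's output is close to $v$
with probability at least $3/4$. Since $g_b\ge0$ and $g_b(v)=b(v)/2$,
\begin{align*}
  4\big(R(\theta)-R(v)\big)&\ge\mu(1-\ip\theta v)-\eps/2,\\
  4\big(\hat R(\theta,S^n)-\hat R(v,S^n)\big)
  &\ge\mu(1-\ip\theta v)-2\|\bar x-\mu v\|-\frac1{2n}\sum_ib_i(v),
\end{align*}
where $\bar x$ is the sample mean. Also $\E\|\bar x-\mu v\|\le n^{-1/2}\le\eps$.
Under either assumption on the learner, we get
$\mu\,\E[1-\ip\est v]\le7\eps$. Hence
$\E[1-\ip\est v]\le28\eps\sqrt k\le1/128$, and the claim follows from Markov's
inequality.

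\emph{Planting a codeword.} Let $P$ be the joint law of the supersample from
$\cD$, the signs and the seed. For a sign $t$ and bits $b^+,b^-$, define
\[
  L(t,b^+,b^-)=1+at(b^+-b^-)-\kappa\,\frac{(b^+-p)(b^--p)}{(1-p)^2}\ge0.
\]
For fixed $t$ and independent Bernoulli$(p)$ bits, $\E L=1$ and
\[
  \E L^2=1+2a^2p(1-p)+\frac{\kappa p^2}{(1-p)^2}\le1+4\delta.
\]
Let $P_v$ have density $\Lambda_v=\prod_jL(\tau_j,b_j^+(v),b_j^-(v))$ with
respect to $P$. Let $\Lambda$ be the average of $\Lambda_v$ over $v\in\cC$.
Under $P$, the $\Lambda_v$ are independent with mean one given $\tau$.
Therefore
\begin{equation}\label{eq:second}
  \E_P\Lambda^2\le1+e^{4\delta n}/|\cC|\le2.
\end{equation}
Under $P_v$, the triples $(\tau_j,Z_j^-,Z_j^+)$ remain i.i.d.\ and independent
of the seed. The vectors $x_j^\pm$ remain uniform, independent of each other
and of the bits. Writing $b^\pm=b_j^\pm(v)$, direct calculation gives
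\begin{gather*}
  P_v(b^+=1)=P_v(b^-=1)=p,\qquad P_v(b^+=b^-=1)=(1-\kappa)p^2\le\eps,\\
  \E_{P_v}[\tau_jb^+]=ap(1-p)=(1-p)\sqrt{\delta p}=:\gamma.
\end{gather*}

\emph{The selection.} In each pair, if the two bits at $v$ differ, select the
point whose bit is zero. If they agree, select $Z_j^+$ when $\ip{x_j^+}v>0$,
and $Z_j^-$ otherwise. Under $P_v$ the selected points are i.i.d. Their bit at
$v$ equals one with probability at most $\eps$. The selected vector has mean
zero in the first case and mean $v/(2\sqrt k)$ in the second. The second case
has probability at least $1-2p\ge1/2$, so \eqref{eq:bias} holds. Hence, with
$P_v$-probability at least $3/4$, the set $\outs$ contains a point close to $v$.

By Chebyshev's inequality,
\[
  P_v\Big(\frac1n\sum_j\tau_jb_j^+(v)<\frac\gamma2\Big)
  \le\frac{4p}{n\gamma^2}\le\frac8{n\delta}=\frac{1024}k\le\frac14.
\]
Define
\[
  \Gamma=\max_{\theta\in\outs}\frac1n\sum_j\tau_jg_{b_j^+}(\theta).
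\]
The last two probability estimates and \eqref{eq:close} show that
$P_v(\Gamma\ge\gamma/5)\ge1/2$ for every $v$.

\emph{Removing the planting.} The event $\{\Gamma\ge\gamma/5\}$ does not depend
on $v$. We average over $v$ and apply Cauchy--Schwarz with \eqref{eq:second}:
\[
  \frac12\le\E_P\big[\Lambda\,\mathbf 1\{\Gamma\ge\gamma/5\}\big]
  \le\sqrt{2P(\Gamma\ge\gamma/5)}.
\]
Thus $P(\Gamma\ge\gamma/5)\ge1/8$. Moreover, $\Gamma$ is at least the value of
the sum at $\theta=\cA(S_+^n,\xi)$. Under $P$, the signs are independent of the
supersample and the seed, so this value has second moment at most $1/n$. It
follows that $\E_P\Gamma\ge\gamma/40-n^{-1/2}$. The constant part of the loss
contributes zero in expectation, and therefore
\[
  4\ARC\ge\E_P\Gamma-\E_P\Big\|\frac1n\sum_j\tau_jx_j^+\Big\|
  \ge\frac\gamma{40}-\frac2{\sqrt n}.
\]
Finally,
\[
  \gamma\asymp\sqrt\delta\,\max\{\eps,\delta\}^{1/4}
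  \asymp\Psi(\eps,n)\ge\eps^{-3/4}/\sqrt n.
\]
For small $\eps_0$, the term $2/\sqrt n$ is at most $\gamma/80$. This proves
the first bound.

\emph{The larger class.} Repeat the argument with $p=1/8$, $\kappa=0$ and
$a=\sqrt{\delta/p}\le1$, and with $\bar\Theta^n$ in the definition of $\Gamma$.
Inequality \eqref{eq:second} and the Chebyshev bound still hold, and now
$\gamma\asymp1/(\eps\sqrt n)$. Only the selection has to change.

Since $\kappa=0$, averaging $L$ over the sign gives one. So under $P_v$ the
$2n$ points are i.i.d.\ from $\cD$. Reject every point with $b(v)=1$. Accept
each of the others with probability $1$ if $\ip xv>0$, and with probability
$1/2$ otherwise. The acceptance probability is $21/32$. Since
$n\ge\eps_0^{-2}$, Hoeffding's inequality shows that at least $n$ points are
accepted with probability at least $5/6$.

Given this event, the first $n$ accepted points are i.i.d., with $b(v)=0$ and
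$\E x=v/(3\sqrt k)$. Hence \eqref{eq:bias} holds, and
$P_v(\Gamma\ge\gamma/5)\ge1-\frac16-\frac14-\frac14=\frac13$. Removing the
planting as before gives
\[
  4\,\E\Rad(\bar\Theta^n,S_+^n)\ge\frac\gamma{90}-\frac2{\sqrt n},
\]
which proves the second bound for small $\eps_0$.
\end{proof}

\section{Proofs from Section~\ref{sec:cmi}}\label{app:cmi}

The upper bound combines noisy gradient descent \citep{BST14} with the
connection between distributional stability and CMI \citep{SZ20}. The lower
bound is a fingerprinting argument, as in \citet{Attias24}, with the beta prior
used by \citet{SU17}.

\begin{proof}[Proof of \eqref{eq:rcmi}]
\emph{Upper bound.} SGD on $T=\lceil\sqrt n\rceil$ points drawn with
replacement from the sample has $\Opt\le T^{-1/2}$ and $\CMI\le T\log2$. This
gives the rate $n^{-1/4}$.

Alternatively, run $T=\lceil n\sqrt d\rceil$ steps of averaged projected
subgradient descent on the empirical risk. At each step, use the average of the
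$n$ individual subgradients plus $N(0,I_d)$ noise. Then
$\Opt\le\sqrt{(1+d)/T}$. Replacing one data point changes the average
subgradient at any given parameter by at most $2/n$. So the laws of the two
trajectories have relative entropy at most $2T/n^2$. Since the $\sigma_i$ are
independent,
\[
  \CMI\le\sum_iI\big(\est;\sigma_i\mid(\sigma_j)_{j\ne i},S_-^n,S_+^n\big)
  \le2T/n.
\]
Both terms of the certificate are then $O(d^{1/4}/\sqrt n)$.

\emph{Lower bound.} Suppose that a learner has $\Opt+\sqrt{2\CMI/n}\le\eps$ for
every distribution. Then $\Exc\le\eps$ and $2\CMI\le n\eps^2$. We may assume
that $0<\eps\le1/12$. Put $a=(12\eps)^{-2}\ge1$.

Draw $\mu_1,\dots,\mu_d$ independently with $(1+\mu_j)/2\sim\mathrm{Beta}(a,a)$.
Given $\nu=\mu/\sqrt d$, let $Z\in\{\pm d^{-1/2}\}^d$ have independent
coordinates and mean $\nu$. Use the loss $(1-\ip\theta Z)/2$. We have
$\E\mu_j^2=1/(2a+1)$ and $\E\mu_j^4\le3(\E\mu_j^2)^2$. By H\"older's inequality,
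\[
  \E\|\nu\|\ge\E|\mu_1|\ge\frac1{\sqrt{3(2a+1)}}\ge4\eps.
\]
The excess risk guarantee therefore implies that $\E\ip\est\nu\ge2\eps$.

By conjugacy, the posterior mean of $\nu$ given the training sample is
$\sum_iZ_i^{\sigma_i}/(n+2a)$. Given $\nu$, the unselected points are
independent of $\est$. Hence
\[
  \E\sum_i\sigma_i\ip\est{Z_i^+-Z_i^-}
  =(n+2a)\,\E\ip\est\nu-n\,\E\ip\est\nu\ge\frac1{36\eps}.
\]

Let $G$ be the matrix with rows $Z_i^+-Z_i^-$. For fixed $G$ and
$\theta\in\Theta$, the variable $\ip\sigma{G\theta}$ is sub-Gaussian with
variance proxy $\|G\|_{\rm op}^2$. Apply the Donsker--Varadhan inequality given
$\nu$ and the supersample, and then Cauchy--Schwarz. This bounds the left side
of the last display by
\[
  \big(2\,\E\|G\|_{\rm op}^2\,\sup\nolimits_\cD\CMI\big)^{1/2}.
\]
Given $\nu$, the entries of $G$ are independent, centered and bounded by
$2/\sqrt d$. So $\E\|G\|_{\rm op}^2\lesssim1+n/d$
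\citep[Theorem~4.4.5]{Vershynin18}. We conclude that
$1/\eps\lesssim\eps\sqrt{n(1+n/d)}$, which gives
$\eps\gtrsim\min\{d,n\}^{1/4}/\sqrt n$.
\end{proof}

\section{Proofs from Section~\ref{sec:balanced}}\label{app:balanced}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Write $\theta_\sigma=\cA(S_\sigma^n,\xi)$, with $\sigma$ uniform. Exchanging
$S_-^n$ with $S_+^n$ while negating $\sigma$ preserves both $\theta_\sigma$ and
the joint law. Hence
\begin{align*}
  \E\big[R(\est)-\hat R(\est,S^n)\big]
  &=\frac1n\E\sum_i\sigma_i
    \big(\ell_{\theta_\sigma}(Z_i^-)-\ell_{\theta_\sigma}(Z_i^+)\big)\\
  &=\frac2n\E\sum_i(-\sigma_i)\ell_{\theta_\sigma}(Z_i^+)\le2\BARC,
\end{align*}
where we used the coupling $\tau=-\sigma$. This gives the first inequality.

\emph{Bias of the empirical optimum.} Let
$B(k)=kR^*-\E\inf_h\sum_{i\le k}\ell_h(Z_i)$, so that $B(0)=0$ and $B(1)\le1$.
For $t\le k$, run the $t$-point learner on $t$ points drawn with replacement
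from $Z_1,\dots,Z_k$. Its expected total loss on the $k$ points is at most
$kR^*-B(k)+ke_t$.

On the other hand, condition on the indices drawn, and fix a set of $t$ indices
that contains them. The expected total loss on this set is at least
$tR^*-B(t)$. Each remaining point is independent of the output and contributes
at least $R^*$. Therefore
\[
  B(k)\le B(t)+ke_t.
\]
For $k\ge2$, take $t=\lfloor k/2\rfloor$ and note that
$k\le3t\le6(t-\lfloor t/2\rfloor)$. By induction,
$B(k)\le6\sum_{j=0}^{\lfloor k/2\rfloor}e_j$. In particular,
$B(k)\le6n\bar e_n$ for all $k\le n$.

\emph{The upper bound.} For every $\theta$,
\[
  X_\theta\le\hat R(\theta,S_+^n)
  -\frac2n\inf_h\sum_{i:\tau_i=-1}\ell_h(Z_i^+).
\]
At $\theta=\theta_\sigma$, the first term does not involve $\tau$ and the
second does not involve $\sigma$. So their expectations are the same for all
couplings. By the symmetry above, the first has expectation
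$\frac12\E[R(\est)+\hat R(\est,S^n)]$. By the bound on $B$, the subtracted term
has expectation at least $R^*-12\bar e_n$. Thus
\begin{equation}\label{eq:barc}
  2\BARC\le\E\big[R(\est)+\hat R(\est,S^n)\big]-2R^*+24\bar e_n
  \le\Exc+\Opt+24\bar e_n.
\end{equation}

\emph{A learner with a small certificate.} We use a standard simulation of
sampling with replacement. Draw $n$ indices with replacement from
$\{1,\dots,2n\}$, and map the distinct ones injectively into $\{1,\dots,n\}$.
Run the $n$-point learner on the corresponding points of $S^n$.

For the analysis, adjoin $n$ unseen points to $S^n$. By exchangeability, the
expected loss on the $2n$ points is the same as if we had sampled with
replacement from all of them. Hence
\[
  \E\big[R(\est)+\hat R(\est,S^n)\big]\le2R^*+2e_n.
\]
By \eqref{eq:barc}, $2\BARC\le26\bar e_n$. Since $R(\est)\ge R^*$, we also have
\[
  \Opt=\E\hat R(\est,S^n)-R^*+B(n)/n\le2e_n+6\bar e_n\le8\bar e_n.
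\]
Adding the two bounds completes the proof.
\end{proof}

\end{document}
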